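\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\ }

\title{No penalty beats ridge in generic \emph{factor} regression models\\ -- an exact lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stojnic computed the exact excess risk of ridge regression and minimum norm interpolation in correlated factor regression models (FRM) with $m$ samples and $n$ features. We show that, when the model is over-parameterized and generically oriented, no other penalty improves on these risks. The penalty may be nonconvex, nonseparable and discontinuous. It may be tuned on the data and selected from $e^{o(m)}$ candidates. Up to a vanishing error, the resulting risk \emph{equals} that of a ridge estimator with parameter $\lambda\ge0$, plus the squared distance to that estimator. The same holds for posterior means under boundedly supported priors. The tuned ridge formula is therefore the exact minimax risk of penalized least squares over orientations. In the uncorrelated model we determine exactly when plain interpolation attains it. The barrier is specific to penalization: with white feature noise, its worst-case price relative to unrestricted estimators is of exact order $n/m$, and with weak factors all penalized estimators can be inconsistent although consistent prediction is possible.
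\end{abstract}

\noindent{\bf Index Terms: Factor regression model; Lower bounds; Nonconvex penalties; Ridge estimators; Interpolators.}

\section{Introduction}

Precise analyses of high-dimensional regression have explained why an estimator can fit its training data exactly and still predict well \cite{HMRT}. Factor regression models are a natural setting for this phenomenon. The response and the features depend on common hidden factors, and the noise in the features regularizes the fit without any explicit penalty \cite{BSW,KLS}.

Stojnic \cite{Sto} determined the limiting excess risks of ridge regression, least squares, and the minimum norm interpolator (called GLS there) in the correlated FRM, with the numbers of samples, features and factors growing proportionally. In the experiments of \cite{Sto}, tuning the ridge parameter brings almost nothing once there are about ten features per sample. The analysis of other estimators is proposed there as an extension.

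The most immediate way to seek an improvement is to change the penalty or the prior. Lasso and Bayesian shrinkage, for instance, are used on data with a factor structure \cite{DGR}. There is also room to improve, because ridge is generally not optimal even among spectral estimators when the signal is aligned with the leading eigenvectors of the features \cite{LMS,SKD}.

We prove that, for a generic orientation of the loadings, no change of penalty captures any of this improvement. We do not solve the penalized problem, which for a nonconvex penalty may be very hard. We only use the fact that its optimal value barely changes when the features are rotated. This already forces a few relevant projections of the minimizer onto the ridge path.

\section{Penalized factor regression --- mathematical setup}

As in \cite{Sto}, the data are
\begin{equation}
y=\bar Z\bar\beta+e\in\mR^m,\qquad X=\bar ZL+\bar E\in\mR^{m\times n},
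\end{equation}
with deterministic $\bar\beta\in\mR^k$ and loadings $L\in\mR^{k\times n}$. The rows of $\bar Z$ are iid $N(0,\Sigma_{\bar Z})$, the rows of $\bar E$ are iid $N(0,\Sigma_{\bar E})$, and $e\sim N(0,\Sigma_e)$. These three objects are independent. The excess prediction risk of $\beta\in\mR^n$ is
\begin{equation}\label{eq:risk}
R(\beta)=(\bar\beta-L\beta)^T\Sigma_{\bar Z}(\bar\beta-L\beta)+\beta^T\Sigma_{\bar E}\beta .
\end{equation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $|x|_\Sigma^2=x^T\Sigma x$, and $P_V$ for the orthogonal projection on a subspace $V$.

\subsection{FRM as a linear model with unknown orientation}

Set $\Sigma=L^T\Sigma_{\bar Z}L+\Sigma_{\bar E}$, $\beta_*=\Sigma^{-1}L^T\Sigma_{\bar Z}\bar\beta$, and $R_*=R(\beta_*)$. Gaussian conditioning gives
\begin{equation}\label{eq:lrm}
R(\beta)=R_*+|\beta-\beta_*|_\Sigma^2,\qquad y=X\beta_*+\xi,\qquad \xi\sim N(0,\Gamma),\quad \Gamma=R_*I+\Sigma_e,
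\end{equation}
with $\xi$ independent of $X$.

A lower bound for all penalties cannot concern a single model, since the penalty could be centered at $\beta_*$. We therefore consider the models with parameters $(LO,\,O^T\Sigma_{\bar E}O)$, where $O\in\SO(n)$ is the \emph{orientation}. The formulas of \cite{Sto} assign the same risk to all of them. If $\Sigma_{\bar E}=I$, only the loadings vary.

In orientation $O$ the data are $(XO,y)$, and an estimator is a measurable function $\hat\theta=\hat\theta(XO,y)$. Its excess risk is $R(\hat\beta)$, where
\[
\hat\beta\triangleq O\hat\theta .
\]
Unless stated otherwise, $O$ is Haar distributed and independent of $(X,y)$. Our bounds thus hold for most orientations, and in particular for the worst one. All other parameters may be known to the estimator.

\subsection{Dimensions, statistics, and estimators}

\subsubsection{Dimensions and statistics}

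Let $\omega=\sqrt{n/m}$. Except in Section \ref{sec:under}, we assume for a fixed $K\ge2$ that
\begin{equation}\label{eq:ass}
(1+\tfrac1K)m\le n\le m^K,\qquad \tfrac1KI\preceq\Sigma\preceq K\omega^2I,\qquad \tr\Sigma\le Kn,\qquad R(0)\le K,\qquad \|\Sigma_e\|\le K .
\end{equation}
This covers the linear regime $m/n\to\alpha\in(0,1)$, $k/m\to\kappa$ of \cite{Sto}. It also allows $n/m\to\infty$. Throughout, $m$ is sufficiently large, and $c,C>0$ are constants that depend only on $K$.

Put
\[
S=X^TX/m,\qquad v=X^Ty/m,\qquad h(\beta)=|y-X\beta|/\sqrt m .
\]
By the standard Gaussian singular value bounds (see, e.g., \cite{Ver}), the $m$ singular values of $X$ lie between $K^{-1/2}(\sqrt n-\sqrt m-t)$ and $\sqrt{\tr\Sigma}+\|\Sigma\|^{1/2}(\sqrt m+t)$ with probability at least $1-2e^{-t^2/2}$. Also, $y$ is centered Gaussian with covariance at most $2KI$. Hence the event
\[
\cG=\{c\,nI\preceq XX^T\preceq CnI,\ \ |y|^2\le Cm\}
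\]
has probability at least $1-Ce^{-cm}$. On $\cG$, the nonzero eigenvalues of $S$ lie in $[c\omega^2,C\omega^2]$.

\subsubsection{Estimators}

\step{1) Ridge estimators:} For $\lambda\in[0,\infty)$ let $\beta_\lambda=X^T(XX^T+m\lambda I)^{-1}y$, and let $\beta_\infty=0$. The GLS interpolator is $\beta_0$. Ridge applied to $(XO,y)$ yields $\hat\beta=\beta_\lambda$ for every $O$.

For the linear regime, set $\bar\sigma^2=\lim\tr\Sigma_e/m$, let $w>0$ solve $\lambda/w+\frac1m\tr\Sigma(\Sigma+wI)^{-1}=1$, and define
\begin{equation}\label{eq:sto}
\cR(\lambda)+\bar\sigma^2=\lim_{n\to\infty}\frac{\bar\sigma^2+R_*+w^2\beta_*^T\Sigma(\Sigma+wI)^{-2}\beta_*}{1-\frac1m\tr\Sigma^2(\Sigma+wI)^{-2}},\qquad \cR(\infty)=\lim_{n\to\infty} R(0).
\end{equation}
Whenever we use $\cR$, we assume that these limits exist. Corollaries 1 and 2 of \cite{Sto}, rewritten in the variable $w$, state that $R(\beta_\lambda)\to\cR(\lambda)$ in probability for each fixed $\lambda$ (see also \cite{HMRT}).

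\step{2) Penalized estimators:} Let $r_1,\dots,r_N:\mR^n\to\mR\cup\{\infty\}$ be arbitrary functions that do not depend on $O$ or the data, and let $\epsilon\ge0$. We call $\hat\theta$ \emph{penalized} if, for some index $j$ that may depend on the data,
\begin{equation}\label{eq:pen}
h(O\hat\theta)\le\inf\{h(O\theta):\ r_j(\theta)\le r_j(\hat\theta)\}+\epsilon .
\end{equation}
Any global minimizer of $h(O\theta)^2+t\,r_j(\theta)$, of $h(O\theta)+t\,r_j(\theta)$, or of $h(O\theta)$ subject to $r_j(\theta)\le t$ satisfies \eqref{eq:pen} with $\epsilon=0$. This is true however $t\ge0$ is chosen from the data. Lasso, elastic net, bridge and best subset regression are included, as are SCAD and MCP with parameters on a grid, and least squares over quantized weights. The accuracy of our bounds is governed by
\begin{equation}
\delta=\sqrt\epsilon+\left(\frac{\log^5m+\log N}{m}\right)^{1/4},
\end{equation}
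which we assume is at most $1$.

\step{3) Posterior means:} Let $\pi$ be a fixed probability measure on $\mR^n$ and let $\tau\ge1/K$ be deterministic. The estimator $\hat\theta$ is the mean of the probability measure proportional to $e^{-\tau|y-XO\theta|^2}\pi(d\theta)$.

\subsection{Related literature and our contributions}

For isotropic features and a signal on a sphere, ridge is asymptotically minimax among all estimators \cite{Dic}. In an FRM this fails. Negative ridge parameters can help \cite{KLS,TB}, and so can other spectral filters \cite{LMS}. Stark, K\"ostenberger and D\"ornemann \cite{SKD} characterize when ridge is optimal among such filters. Zhao \cite{Zhao} proves a lower bound for principal component regression of every rank, and beats it by subtracting the noise floor from the sample eigenvalues. A matching lower bound for penalties therefore cannot come from a Bayes risk.

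The closest lower bounds for whole classes of penalties are the convex barriers of Celentano and Montanari \cite{CM}, for iid Gaussian designs, and of Tan, Yang and Rush \cite{TYR}, for separable penalties and right-rotationally invariant designs. Both require convexity. In both, the singular vectors of the design are independent of the signal, which excludes the alignment present in an FRM. For separable nonconvex penalties, \cite{ZWJ} gives a rate lower bound for local minimizers on a specially constructed design.

The decomposition that we obtain is known for one family of linear estimators: randomly sketched ridge behaves like ridge with another parameter, plus extra variance \cite{LPJBT,PL}. Averaging over rotations is a classical way to bound rotation invariant algorithms \cite{Ng}. Here it is applied to procedures that need not be invariant.

Our main result (Theorem \ref{thm:main}) is that every penalized estimator of bounded norm satisfies
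\[
R(\hat\beta)=R(\beta_{\hat\lambda})+|\hat\beta-\beta_{\hat\lambda}|_\Sigma^2+O(\delta)\qquad\text{for some }\hat\lambda\in[0,\infty].
\]
Consequently $\min_{\lambda\ge0}\cR(\lambda)$ is the exact minimax risk of the class (Corollary \ref{cor:mm}). Theorem \ref{thm:bayes} treats posterior means. Theorem \ref{thm:under} treats $\alpha>1$, where negative $\lambda$ also become available. Section \ref{sec:unc} determines when interpolation attains the barrier, and how far the barrier can be from the unrestricted optimum. The estimator used in that comparison is negative ridge, which is not new. What is new is that no penalty can match it.

\section{Precise excess risk lower bounds}

\subsection{Excess risk of penalized estimators}\label{sec:pen}

In the first three steps we fix $(X,y)\in\cG$, so that probabilities refer to $O$ only. We use concentration on the rotation group \cite[Theorem 5.17]{Mec}: if $f:\SO(n)\to\mR$ is $\ell$-Lipschitz in the Frobenius norm, then
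\begin{equation}\label{eq:conc}
\mP(|f(O)-\mE f|>t)\le2\exp\left(-\frac{(n-2)t^2}{24\ell^2}\right).
\end{equation}

\step{1) Finding the relevant directions:} Let $\Pi$ be the projection on the row space of $X$. For $\lambda\in[0,\infty)$ set
\[
M_\lambda=\frac{\|S\|I-S}{\|S\|+\lambda},\qquad p_\lambda(S)=\frac1{\|S\|+\lambda}\sum_{i<J}M_\lambda^i .
\]
On the row space, $M_\lambda$ has norm at most $1-c$. We can thus choose $J\le C\log m$, independent of $\lambda$, so that
\begin{equation}\label{eq:neu}
(S+\lambda I)p_\lambda(S)=I-M_\lambda^J,\qquad \|M_\lambda^J\Pi\|\le1/n .
\end{equation}
Fix a unit vector $q_0\in\ker X$ and define
\begin{align*}
&\mathcal K=\operatorname{span}\{S^iv:i<J\},\qquad \mathcal T=\mathcal K+\Sigma\mathcal K+\mR\,\Sigma\beta_*,\\
&U=\Pi\mathcal T,\qquad V=U+SU+\dots+S^{J-1}U,\qquad W=V+\mR q_0 .
\end{align*}
These subspaces do not depend on $O$. We have $v\in U$ and $\dim W\le C\log^2m$. The next lemma shows that it suffices to locate $P_U\hat\beta$.

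\begin{lemma}\label{lem:red}
(Reduction to a subspace) Let $\hat\theta$ be any estimator and let $B\ge1$. With probability at least $1-m^{-2}$, if $|\hat\beta|\le B$ then for all $\lambda\in[0,\infty]$
\[
\Big|R(\hat\beta)-R(\beta_\lambda)-|\hat\beta-\beta_\lambda|_\Sigma^2\Big|\le C\omega\,|P_U(\hat\beta-\beta_\lambda)|+CB\sqrt{\frac{\log m}{m}} .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lrm}, the left side equals $2|(\hat\beta-\beta_\lambda)^Tu_\lambda|$, where $u_\lambda=\Sigma(\beta_\lambda-\beta_*)$. On $\cG$ we have $|\beta_\lambda|\le C/\omega$, so $|\beta_\lambda|_\Sigma\le C$. Since $|\beta_*|_\Sigma^2\le R(0)\le K$, it follows that $|u_\lambda|\le C\omega$.

For finite $\lambda$, the identity $(S+\lambda I)\beta_\lambda=v$ and \eqref{eq:neu} give $|\beta_\lambda-p_\lambda(S)v|\le|\beta_\lambda|/n$. Hence, for every $\lambda\in[0,\infty]$, there is $u\in\mathcal T$ with $|u-u_\lambda|\le C\omega/n\le C/m$. Replacing $u_\lambda$ by $u$ costs at most $CB/m$. With $U_0=(I-\Pi)\mathcal T$, we have
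\[
|(\hat\beta-\beta_\lambda)^Tu|\le C\omega\big(|P_U(\hat\beta-\beta_\lambda)|+|P_{U_0}\hat\beta|\big).
\]

If $Q$ rotates $\ker X$ and fixes its orthogonal complement, then $XQO=XO$. Replacing $O$ by $QO$ thus leaves $\hat\theta$ unchanged and turns $\hat\beta$ into $Q\hat\beta$. So the direction of $(I-\Pi)\hat\beta$ is uniform in $\ker X$, whose dimension is $n-m\ge cn$. As $\dim U_0\le C\log m$, concentration on the sphere gives $|P_{U_0}\hat\beta|\le C|\hat\beta|\sqrt{\log m/n}$ with probability at least $1-m^{-2}$.
\end{proof}

\step{2) Rotating the estimator:} Let $\SO(W)$ be the group of rotations of $W$, extended by the identity on $W^\perp$. Call $\beta$ \emph{$\eta$-stable} if
\[
h(Q\beta)^2\ge h(\beta)^2-\eta^2\qquad\text{for all }Q\in\SO(W).
\]
The penalty does not appear in this definition. By the volume bound, $\SO(W)$ has an $n^{-1/2}$-net $\cQ\ni I$ in operator norm, with at most $(3\sqrt n)^{(\dim W)^2}\le e^{C\log^5m}$ elements.

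\begin{lemma}\label{lem:stab}
(Stability) Let $\hat\theta$ be penalized and let $B\ge1$. With probability at least $1-m^{-2}$, if $|\hat\beta|\le B$ then $\hat\beta$ is $CB\delta$-stable.
\end{lemma}

\begin{proof}
For each nonempty set of the form $A=\{\theta:r_j(\theta)\le s,\ |\theta|\le B\}$, $s\in\mR\cup\{\infty\}$, define
\[
f_A(O)=\inf_{\theta\in A}h(O\theta).
\]
This function is $CB\omega$-Lipschitz in the operator norm, and hence in the Frobenius norm. Since $\mE|XO\theta|^2=|\theta|^2\tr(XX^T)/n\le CB^2m$, we have $0\le\mE f_A\le CB$.

For fixed $j$ the sets $A$ are nested, so the functions $f_A$ are totally ordered. Split them into at most $Cm$ classes according to $\lfloor m\,\mE f_A/B\rfloor$. Let $f^+$ and $f^-$ be the pointwise supremum and infimum of a class. They have the same Lipschitz bound. They are also uniform limits of members of the class, because the class is totally ordered and equicontinuous on a compact space. Thus $\mE f^+-\mE f^-\le B/m$.

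For each $Q\in\cQ$, the matrix $QO$ is Haar distributed. By \eqref{eq:conc}, $f^\pm(QO)$ deviates from its mean by more than $t$ with probability at most $2e^{-cmt^2/B^2}$. Take $t=CB\delta^2$ and a union bound over $j$, the classes, and $\cQ$. Passing from $\cQ$ to $\SO(W)$ costs at most $CB/\sqrt m$. Therefore, with probability at least $1-m^{-2}$,
\[
|f_A(QO)-\mE f_A|\le CB\delta^2\qquad\text{for all $A$ and all }Q\in\SO(W).
\]
Apply this to $A=\{\theta:r_j(\theta)\le r_j(\hat\theta),\ |\theta|\le B\}$, which contains $\hat\theta$. By \eqref{eq:pen},
\[
h(\hat\beta)\le f_A(O)+\epsilon\le f_A(QO)+CB\delta^2\le h(Q\hat\beta)+CB\delta^2 .
\]
The first inequality also gives $h(\hat\beta)\le CB$. Hence $h(\hat\beta)^2-h(Q\hat\beta)^2\le CB^2\delta^2$.
\end{proof}

\step{3) Handling stable vectors:} A rotation of $W$ can move part of a vector into the direction $q_0$, which the training error does not see. Optimality over a sphere then becomes optimality over a ball. This is why only nonnegative ridge parameters occur.

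\begin{lemma}\label{lem:ridge}
(Stable vectors project onto the ridge path) If $\beta$ is $\eta$-stable and $|\beta|\le B$, $B\ge1$, then for some $\lambda\in[0,\infty]$
\[
\omega\,|P_U(\beta-\beta_\lambda)|\le C\eta+CB/m .
\]
\end{lemma}

\begin{proof}
Let $b=P_V\beta$. If $b=0$, take $\lambda=\infty$. Otherwise let $b^\circ$ minimize the convex quadratic function
\[
\psi(b')=h(\beta-b+b')^2
\]
over the ball $\{b'\in V:|b'|\le|b|\}$. Put $\beta^\circ=\beta-b+b^\circ$, so that $|\beta^\circ|\le B$.

Since $|b^\circ|\le|P_W\beta|$ and $\dim W\ge2$, some $Q\in\SO(W)$ satisfies $Q\beta-\beta^\circ\in\mR q_0$. Then $h(Q\beta)=h(\beta^\circ)$. Stability and the first order optimality of $b^\circ$ give
\[
\eta^2\ge\psi(b)-\psi(b^\circ)\ge(b-b^\circ)^TS(b-b^\circ)\ge c\omega^2|\beta-\beta^\circ|^2 ,
\]
where the last step uses that $V$ lies in the row space.

The Lagrange conditions provide $\lambda\ge0$ with $P_V(S\beta^\circ-v)+\lambda b^\circ=0$. Equivalently,
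\begin{equation}\label{eq:kkt}
(S+\lambda I)(\beta^\circ-\beta_\lambda)\perp V .
\end{equation}
For $u\in U$ we have $p_\lambda(S)u\in V$. Testing \eqref{eq:kkt} against this vector and using \eqref{eq:neu}, we find
\[
|(\beta^\circ-\beta_\lambda)^Tu|=|(\beta^\circ-\beta_\lambda)^TM_\lambda^Ju|\le CB|u|/n .
\]
The triangle inequality and $\omega/n\le1/m$ complete the proof.
\end{proof}

\step{4) Assembling the bound:} We now return to the joint law of $(X,y,O)$.

\begin{theorem}\label{thm:main}
(Characterization of FRM penalized estimators) Assume \eqref{eq:ass} and let $\hat\theta$ be penalized. For every $B\ge1$, with probability at least $1-Cm^{-2}$, either $|\hat\beta|>B$ or there is $\hat\lambda\in[0,\infty]$ such that
\begin{equation}\label{eq:pyth}
\Big|R(\hat\beta)-R(\beta_{\hat\lambda})-|\hat\beta-\beta_{\hat\lambda}|_\Sigma^2\Big|\le CB\delta .
\end{equation}
Moreover, with probability at least $1-Cm^{-2}$, and with no restriction on $|\hat\beta|$,
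\begin{equation}\label{eq:lb}
R(\hat\beta)\ge\min_{0\le\lambda\le\infty}R(\beta_\lambda)-C\delta .
\end{equation}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:stab}, \ref{lem:ridge} and \ref{lem:red} give \eqref{eq:pyth}. For \eqref{eq:lb}, take $B=2K$. If $|\hat\beta|>2K$, then $|\hat\beta|_\Sigma>2\sqrt K\ge2|\beta_*|_\Sigma$, and so $R(\hat\beta)\ge R(0)=R(\beta_\infty)$.
\end{proof}

The comparison in \eqref{eq:lb} is with the best ridge parameter for the realized sample. By \eqref{eq:pyth}, a penalized estimator can attain the bound only by being asymptotically equal to a ridge estimator.

\subsubsection{Compact risk form}

\begin{corollary}\label{cor:mm}
(Exact minimax risk of penalization) Assume \eqref{eq:ass} and $m/n\to\alpha\in(0,1)$. Every sequence of penalized estimators with $\epsilon\to0$ and $\log N=o(m)$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{O\in\SO(n)}\mE_{X,y}R(\hat\beta)\ \ge\ \min_{0\le\lambda\le\infty}\cR(\lambda).
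\]
Ridge estimators with deterministic parameters attain the bound.
\end{corollary}

\begin{proof}
On $\cG$ we have $|d\beta_\lambda/d\lambda|=O((1+\lambda)^{-2})$. Thus $R(\beta_\lambda)$ is Lipschitz in $\lambda/(1+\lambda)\in[0,1]$, uniformly in $n$. The convergence in probability to $\cR$ is therefore uniform in $\lambda$, and $\cR$ is continuous. The lower bound follows from \eqref{eq:lb} and $R\ge0$, since a supremum over $O$ dominates the Haar average.

For fixed $\lambda>0$, the bound $|\beta_\lambda|^2\le|y|^2/(m\lambda)$ gives uniform integrability, so $\mE R(\beta_\lambda)\to\cR(\lambda)$. If the minimum is at $0$, let $\lambda$ decrease to $0$ sufficiently slowly.
\end{proof}

\subsection{Excess risk of posterior means}

The preceding argument adapts to a draw from the posterior. The posterior mean could still average ridge estimators with different parameters, and such an average need not lie on the ridge path. We exclude this with a perturbation argument of a type familiar from spin glass theory (see, e.g., \cite{Pan}).

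\begin{theorem}\label{thm:bayes}
(Characterization of FRM posterior means) Assume \eqref{eq:ass} and $\Gamma\succeq I/K$. Let $\hat\theta$ be the posterior mean for a prior $\pi$ supported in $\{|\theta|\le B\}$, $B\ge1$. With probability at least $1-Cm^{-1/8}$, there is $\hat\lambda\in[0,\infty]$ such that
\[
\Big|R(\hat\beta)-R(\beta_{\hat\lambda})-|\hat\beta-\beta_{\hat\lambda}|_\Sigma^2\Big|\le CBm^{-1/8}.
\]
In particular, the lower bound of Corollary \ref{cor:mm} holds for these estimators when $B=o(m^{1/8})$.
\end{theorem}

\begin{proof}
Write $\langle\cdot\rangle$ for the posterior average of a function of $\beta=O\theta$, and take $\delta=(\log^5m/m)^{1/4}$.

\emph{Posterior draws are stable.} Fix $(X,y)\in\cG$ and define $F\ge0$ by
\[
F(O)^2=-\frac1{\tau m}\log\int e^{-\tau mh(O\theta)^2}\pi(d\theta)
=\min_\rho\left\{\int h(O\theta)^2\rho(d\theta)+\frac{\mathrm{KL}(\rho\,\|\,\pi)}{\tau m}\right\}.
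\]
The second expression is the Gibbs variational formula, with $\rho$ ranging over probability measures. It shows that $F$ is an infimum of $CB\omega$-Lipschitz functions. The choice $\rho=\pi$ shows that $\mE F\le CB$. By \eqref{eq:conc}, with probability at least $1-m^{-2}$ we have $F(O)\le CB$ and $F(O)^2-F(QO)^2\le CB^2\delta^2$ for all $Q\in\cQ$. Now observe that
\[
\big\langle e^{\tau mh(\beta)^2}\big\rangle=e^{\tau mF(O)^2},\qquad
\big\langle e^{\tau m(h(\beta)^2-h(Q\beta)^2)}\big\rangle=e^{\tau m(F(O)^2-F(QO)^2)}.
\]
By Markov's inequality, outside a set of posterior mass $(1+\#\cQ)e^{-\tau m\delta^2}\le1/n$,
\[
h(\beta)\le CB\qquad\text{and}\qquad h(\beta)^2-h(Q\beta)^2\le CB^2\delta^2\quad\text{for all }Q\in\cQ .
\]
Passing to $\SO(W)$ costs at most $CB^2/\sqrt m$, so each such $\beta$ is $CB\delta$-stable. Call these draws good. Lemma \ref{lem:ridge} assigns to each of them a parameter $\lambda(\beta)$ with
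\begin{equation}\label{eq:good}
\omega\,|P_U(\beta-\beta_{\lambda(\beta)})|\le CB\delta .
\end{equation}

\emph{One statistic concentrates.} In this step $X$, $y$ and $O$ are all random. Let $T(\beta)=v^T\beta$, and let $\mathcal V(X,O,y)$ be its posterior variance. Denote by $\langle\cdot\rangle_s$ the posterior for the response $sy$, $1\le s\le2$, keeping $T$ unchanged. Differentiation gives
\[
\frac{d}{ds}\langle T\rangle_s=2\tau m\,s^{-2}\,\mathcal V(X,O,sy).
\]
The posterior average of $|sy-X\beta|^2$ is at most its prior average. Therefore
\[
\langle|X\beta|\rangle_s\le4|y|+\Big(\int|XO\theta|^2\pi(d\theta)\Big)^{1/2},
\]
and Cauchy--Schwarz gives $\mE|\langle T\rangle_s|\le CB$. Integrating over $[1,1+m^{-5/8}]$, we find a deterministic $s$ in this interval with $\mE\mathcal V(X,O,sy)\le CBm^{-3/8}$.

By \eqref{eq:lrm}, the Kullback--Leibler divergence of the law of $(X,O,sy)$ from that of $(X,O,y)$ is
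\[
\frac m2(s^2-1-2\log s)+\frac{(s-1)^2}2\,\mE|\Gamma^{-1/2}X\beta_*|^2\le Cm(s-1)^2\le Cm^{-1/4}.
\]
The inequalities of Pinsker and Markov now show that, with probability at least $1-Cm^{-1/8}$,
\begin{equation}\label{eq:var}
\mathcal V(X,O,y)\le B^2m^{-1/4}.
\end{equation}

\emph{That statistic determines the ridge estimator.} Since $\Gamma\succeq I/K$, we have $|y|^2\ge cm$ with probability at least $1-e^{-cm}$. On $\cG$ this gives $|v|\ge c\omega$. For $\lambda<\lambda'\le\infty$, the matrix $(S+\lambda I)^{-1}-(S+\lambda'I)^{-1}$ on the row space is positive definite, with condition number at most $C$. Applying it to $v$ shows that
\[
|\beta_\lambda-\beta_{\lambda'}|\le C\,|v^T(\beta_\lambda-\beta_{\lambda'})|/|v| .
\]
Together with $v\in U$ and \eqref{eq:good}, this implies for any good $\beta,\beta'$ that
\[
\omega\,|P_U(\beta-\beta_{\lambda(\beta')})|\le CB\delta+C|T(\beta)-T(\beta')| .
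\]
By \eqref{eq:var} and Chebyshev's inequality, there is a good $\beta'$ with $|T(\beta')-\langle T\rangle|\le2Bm^{-1/8}$. Set $\hat\lambda=\lambda(\beta')$ and average over $\beta$. The draws that are not good contribute at most $CB\omega/n$. We obtain $\omega|P_U(\hat\beta-\beta_{\hat\lambda})|\le CBm^{-1/8}$, and Lemma \ref{lem:red} finishes the proof.
\end{proof}

\subsection{Excess risk in the under-parameterized regime}\label{sec:under}

When $m>n$, the smallest eigenvalue $t_0$ of $S$ is positive. For $-t_0<\lambda<0$, the estimator $\beta_\lambda=(S+\lambda I)^{-1}v$ is itself penalized, with $r(\theta)=-|\theta|^2$. Under a condition on the lower spectral edge, this is the only additional gain.

\begin{theorem}\label{thm:under}
(Under-parameterized FRM) Let $m/n\to\alpha\in(1,\infty)$, $I/K\preceq\Sigma\preceq KI$, $R(0)\le K$, $\|\Sigma_e\|\le K$, and $\Gamma\succeq I/K$. Suppose that, in probability, the spectral law of $S$ converges to $\nu$ and $t_0\to t_-=\min\operatorname{supp}\nu$. Suppose also that $\int(t-t_-)^{-2}\nu(dt)=\infty$, as is the case at a square root edge. Then there is $\zeta>0$ such that every sequence of penalized estimators with $\delta\to0$ satisfies
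\[
R(\hat\beta)\ge\min_{-t_0+\zeta\le\lambda\le\infty}R(\beta_\lambda)-o_{\mP}(1).
\]
\end{theorem}

\begin{proof}
As before, it suffices to consider $|\hat\beta|\le B=2K$. Put $\lambda'=-t_0+\zeta$. Given $X$, Anderson's inequality shows that $|\beta_{\lambda'}|^2$ stochastically dominates $K^{-1}|(S+\lambda'I)^{-1}X^Tz/m|^2$, where $z\sim N(0,I_m)$. The latter converges in probability to
\[
\frac1{K\alpha}\int\frac{t\,\nu(dt)}{(t-t_-+\zeta)^2}.
\]
Since $t_->0$, we can fix $\zeta$ so that $|\beta_{\lambda'}|\ge B+1$ with probability tending to one.

Let constants now depend on $\zeta$ and $\alpha$ as well. We work on the event $\|S\|\le C$, $|y|^2\le Cm$. Then \eqref{eq:neu} holds with $\Pi=I$ for all $\lambda\ge\lambda'$. Define $U,V,W$ as in Section \ref{sec:pen}, but take for $q_0$ an eigenvector of $S$ with eigenvalue $t_0$. Lemma \ref{lem:stab} holds with the same proof. So does Lemma \ref{lem:red} for $\lambda\ge\lambda'$, now with $U_0=\{0\}$.

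Let $b=P_W\hat\beta$. If $b=0$, take $\lambda=\infty$. Otherwise let $b^\circ$ minimize $\psi(b')=h(\hat\beta-b+b')^2$ over the \emph{sphere} $\{b'\in W:|b'|=|b|\}$, and put $\beta^\circ=\hat\beta-b+b^\circ$. At a global minimum of a quadratic function on a sphere, the Lagrangian is stationary and has a positive semidefinite Hessian \cite{MS}. Thus, for some real $\lambda$, we have $(S+\lambda I)\beta^\circ-v\perp W$, and $S+\lambda I$ is positive semidefinite on $W$. Since $q_0\in W$, this gives $\lambda\ge-t_0$. By stability,
\[
(b-b^\circ)^T(S+\lambda I)(b-b^\circ)=\psi(b)-\psi(b^\circ)\le C\delta^2 .
\]

Suppose that $\lambda<\lambda'$. Two applications of \eqref{eq:neu} show that $q=(S+\lambda'I)^{-2}v$ is within $C/n$ of $V$. Hence
\[
|\beta_{\lambda'}|^2=v^Tq\le(\beta^\circ)^T(S+\lambda I)q+C/n\le B|\beta_{\lambda'}|+C/n,
\]
which contradicts $|\beta_{\lambda'}|\ge B+1$. So $\lambda\ge\lambda'$, and therefore $|\hat\beta-\beta^\circ|\le C\delta$. The argument following \eqref{eq:kkt} gives $|P_U(\hat\beta-\beta_\lambda)|\le C\delta$, and Lemma \ref{lem:red} applies.
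\end{proof}

\section{The barrier in the uncorrelated setup}\label{sec:unc}

We return to $n>m$ and specialize to the model of \cite[Section 5.2]{Sto}:
\[
\Sigma_{\bar Z}=I,\qquad \Sigma_{\bar E}=I,\qquad \Sigma_e=\sigma^2I,\qquad LL^T=c_LI,\qquad |\bar\beta|=1 .
\]
Here $k<n$, $c_L>0$, and $LO$ is uniform among all admissible loading matrices. With $a=1+c_L$, we have $R_*=1/a$.

\subsection{When interpolation is the best penalized estimator}

In the linear regime put $g=1/\alpha-\kappa$, and assume $g>0$. Formula \eqref{eq:sto} becomes $\cR(\lambda)+\sigma^2=P(w)/D(w)$, where
\[
P(w)=\sigma^2+\frac1a+\frac{c_L}{a}\frac{w^2}{(w+a)^2},\qquad D(w)=1-\frac{\kappa a^2}{(w+a)^2}-\frac g{(w+1)^2}.
\]
As $\lambda$ increases from $0$ to $\infty$, $w$ increases from $w_0$ to $\infty$, where $w_0$ is the positive root of $\frac{\kappa a}{w+a}+\frac g{w+1}=1$. On this range $D>0$ and $D'>0$. Set
\[
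\phi(w)=\frac{P'(w)}{D'(w)}=\frac{c_Lw}{\kappa a^2+g\left(\frac{w+a}{w+1}\right)^3}.
\]

\begin{corollary}\label{cor:gls}
(Optimality of GLS) The limiting GLS risk $\cR(0)$ equals the minimax risk of Corollary \ref{cor:mm} if and only if $\phi(w_0)D(w_0)\ge P(w_0)$. Under the scaling $c_L=c_l/(\alpha\kappa)$ of \cite{Sto}, with $c_l,\kappa>0$ fixed, this condition holds for all sufficiently small $\alpha$ if $c_l\sigma^2<1$. It fails for all sufficiently small $\alpha$ if $c_l\sigma^2>1$.
\end{corollary}

\begin{proof}
The derivative of $P/D$ has the sign of $\phi D-P$. Since $a>1$, we have $\phi'>0$, and so $(\phi D-P)'=\phi'D>0$. This proves the criterion. As $\alpha\to0$, the ratio $w_0/a$ tends to the positive root $x$ of $\frac\kappa{1+x}+\frac\kappa{c_lx}=1$, and $\phi(w_0)\to x/\kappa$. Hence
\[
\phi(w_0)D(w_0)-P(w_0)\longrightarrow\frac x\kappa-\frac{x}{(1+x)^2}-\sigma^2-\frac{x^2}{(1+x)^2}=\frac1{c_l}-\sigma^2.\qedhere
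\]
\end{proof}

The experiment in \cite[Figure 2]{Sto} has $c_l=4$ and $\sigma^2=0.2$. For those parameters, beyond a finite over-parametrization ratio, interpolation is exactly optimal among all penalized estimators.

\subsection{The price of penalization}

We next compare the barrier with the negative ridge estimator (cf. \cite{KLS,TB})
\[
\tilde\beta=X^T\big(XX^T-(n-k-\mu)I\big)^{-1}y,
\]
where $\mu$ is a tuning parameter. Like that of ridge, its risk does not depend on the orientation.

\begin{theorem}\label{thm:gap}
(Separation) In the uncorrelated setup let $k\le m/2$, $100m\le n\le m^K$, $\sigma\le1$, and $c_L\le n/(16m)$. Each of the following holds with probability tending to one.

(i) Any given sequence of penalized estimators with $\delta\to0$ has $R(\hat\beta)\ge1/4$.

(ii) For $\mu\ge10\sqrt{mn}$ and an absolute constant $C_0$,
\[
\mE[R(\tilde\beta)\mid X]\le\frac1a+C_0\left[\frac{\mu^2}{a^2m^2}+\Big(\sigma^2+\frac1a\Big)\Big(\frac km+\frac{mn}{\mu^2}\Big)\right].
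\]
\end{theorem}

\begin{proof}
(i) With probability tending to one, $|y|\le1.5\sqrt m$ and $XX^T\succeq(\sqrt n-2\sqrt m)^2I\succeq0.64\,nI$. Then $|L\beta_\lambda|\le\sqrt{c_L}\,|y|/(0.8\sqrt n)<0.47$ for all $\lambda\ge0$. By \eqref{eq:risk}, $R(\beta_\lambda)\ge0.53^2>0.28$. Assumption \eqref{eq:ass} holds, so \eqref{eq:lb} gives the claim.

(ii) Constants in this part are absolute. We may take $L=\sqrt{c_L}\,[I_k,0]$. Then
\[
X=[\sqrt a\,G_1,\ G_2],\qquad y=G_1b_*+\xi,\qquad b_*=\sqrt{c_L/a}\,\bar\beta,\qquad \xi\sim N(0,(\sigma^2+1/a)I),
\]
where $G_1\in\mR^{m\times k}$ and $G_2\in\mR^{m\times(n-k)}$ are standard Gaussian matrices. With probability tending to one,
\[
\tfrac m{25}I\preceq G_1^TG_1\preceq4mI,\qquad \|G_2G_2^T-(n-k)I\|\le5\sqrt{mn}.
\]
The spectrum of $\Omega=G_2G_2^T-(n-k-\mu)I$ then lies in $[\mu/2,3\mu/2]$. Put $A=aG_1G_1^T+\Omega$ and $H=I+aG_1^T\Omega^{-1}G_1$. By \eqref{eq:lrm},
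\[
R(\tilde\beta)-\tfrac1a=|aG_1^TA^{-1}y-b_*|^2+|G_2^TA^{-1}y|^2 .
\]
We have $A^{-1}G_1=\Omega^{-1}G_1H^{-1}$ and $aG_1^TA^{-1}G_1=I-H^{-1}$, as well as
\[
\|H^{-1}\|\le\frac{C\mu}{am},\qquad \|A^{-1}G_1\|\le\frac C{a\sqrt m},\qquad \|A^{-1}\|\le\frac2\mu .
\]
The signal $G_1b_*$ thus contributes at most $C\mu^2/(am)^2+Cn/(a^2m)$, and the first term dominates because $\mu^2\ge mn$. The noise contributes
\[
\Big(\sigma^2+\frac1a\Big)\Big(a^2\|A^{-1}G_1\|_F^2+\|A^{-1}G_2\|_F^2\Big)\le C\Big(\sigma^2+\frac1a\Big)\Big(\frac km+\frac{mn}{\mu^2}\Big).\qedhere
\]
\end{proof}

The theorem has three consequences.

\step{1) A gap of order $n/m$:} Take $c_L=n/(16m)$, $\sigma^2\le m/n$, and $\mu=10\sqrt{mn}$. The full prediction error $R+\sigma^2$ of $\tilde\beta$ is $O(m/n)$, while that of every penalized estimator is at least $1/4$.

\step{2) Inconsistency with weak factors:} Let $k=o(m)$ and $\sqrt{n/m}\ll c_L\le n/(16m)$. With $\mu^2=100\,am\sqrt{mn}$, the bound in (ii) tends to zero. So $\tilde\beta$ is consistent, and no penalized estimator is.

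\step{3) Sharpness of $\log N=o(m)$:} In the first example, fix a sufficiently small $\alpha=m/n$. A ball of constant radius has a net of any fixed precision with $e^{O(m)}$ points. Let $r_j$ vanish at the $j$th point and be infinite elsewhere. Rounding the negative ridge estimate to the net gives a penalized estimator with $\log N=O(m)$ that beats the barrier.

\medskip
The order of the first gap is the largest possible with white feature noise, whatever the loadings.

\begin{theorem}\label{thm:conv}
(Matching upper bound) In the linear regime with $\alpha,\kappa<1$, let $\Sigma_{\bar E}=I$ and let the other parameters be arbitrary. Then
\[
\cR(0)+\bar\sigma^2\le\frac{\liminf R_*+\bar\sigma^2}{\alpha(1-\alpha)(1-\kappa)^2}.
\]
\end{theorem}

\begin{proof}
We write $\alpha,\kappa$ for the finite ratios and put $g=1/\alpha-\kappa$. The eigenvalues $s_i$ of $\Sigma$ are at least $1$, and at least $n-k$ of them equal $1$. At $\lambda=0$ we have $\frac1m\sum_is_i/(s_i+w)=1$, which gives
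\[
\frac1{\alpha(1+w)}\le1\le\kappa+\frac g{1+w}.
\]
Hence $\frac w{1+w}\ge1-\alpha$, $\frac g{1+w}\ge1-\kappa$, and $1+w\le\frac1{\alpha(1-\kappa)}$. The denominator in \eqref{eq:sto} equals
\[
\frac1m\sum_i\frac{s_iw}{(s_i+w)^2}\ge\frac{gw}{(1+w)^2}\ge(1-\kappa)(1-\alpha).
\]
Since $w^2s_i/(s_i+w)^2\le w$, and $|\beta_*|^2\le R_*$ by \eqref{eq:risk}, the numerator is at most $(1+w)(R_*+\bar\sigma^2)$.
\end{proof}

No estimator has excess risk below $R_*$. For white feature noise and $\kappa\le1/2$, the worst-case ratio of the best penalized prediction error to the best unrestricted one is therefore $\Theta(1/\alpha)$ as $\alpha\to0$.

\section{Conclusion}

We determined how far the risks of \cite{Sto} can be lowered by changing the regularizer. In the over-parameterized FRM with unknown orientation they cannot be lowered at all: tuned ridge is exactly minimax among penalized least squares estimators, and posterior means obey the same lower bound. The observation that ridge tuning barely improves on interpolation thus extends to all penalties. It does not imply that interpolation is close to optimal, since leaving the class can reduce the prediction error by a factor of order $n/m$.

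The results concern generic or worst-case orientations. A penalty matched to special loadings, such as sparse ones, may do better on them. We have not treated nonquadratic training losses, penalties built from the sample eigenvectors, priors of unbounded support, or the threshold $\alpha=1$.

\end{document}
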